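# Lower Bounds for Block Active Set Methods with Projected Line Search for Convex Quadratic Problems with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many active set methods for strictly convex quadratic problems with bound constraints release several constraints at once and then search along a projected path. We study methods of this type that solve their subproblems exactly, release constraints only at feasible minimizers of faces, and never exceed the initial objective value. We construct ill-conditioned instances with $n$ variables and a prescribed starting set on which the following holds for every choice of released constraints and every line search. If the number of released constraints tends to infinity with the number of negative multipliers, however slowly, then the number of iterations is superpolynomial. Releasing a fixed fraction costs $n^{\Omega(\log n)}$ iterations. Releasing sets that contain the most negative multiplier costs at least $2^{n/2}-1$ iterations.

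On the same instances, the three safeguarded semismooth Newton methods of Hungerländer and Rendl, with the line searches they implement, need exponentially many iterations. We also show that two of these methods may converge to a non-optimal point if their iteration counter is removed.

**Key words.** active set methods, projected line search, semismooth Newton method, quadratic programming, Klee–Minty cube

## 1 Introduction

We study the problem

$$\min\ J(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\ge0, \tag{1}$$

with a symmetric positive definite $n\times n$ matrix $Q$. Upper bounds $x\le b$ are brought into this form by substituting $b-x$ for $x$.

The classical active set method for (1) releases one constraint at a time, see Lawson and Hanson [14] or Nocedal and Wright [19]. For large problems one prefers to change many constraints per iteration. This idea underlies the projected Newton method of Bertsekas [3] and the gradient projection methods of Moré and Toraldo [16] and Lin and Moré [15]. It also underlies the method of Bergounioux et al. [2], which Hintermüller et al. [11] identified as a semismooth Newton (SN) method.

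The SN-method may cycle [4]. Hungerländer and Rendl [12] safeguard it with a combinatorial line search along a projected path and obtain three finite methods, MSN, MSNa and MSNb. They leave two questions unanswered. They have no polynomial bound on the number of iterations (their Remark 4). They also limit consecutive line search steps by a counter, lacking a proof that such sequences end (observation b) in their Section 6). Behind the first question lies a more general one: can changing many constraints at once, combined with a good line search, make an active set method polynomial?

Known lower bounds mostly concern one particular rule at a time. Starting with Klee and Minty [13], exponential examples were found for the steepest edge rule [10], the gravitational method [17], complementary pivoting [8, 18] and Wolfe's minimum-norm-point method [5]. Disser and Mosis [7] recently transferred many simplex lower bounds to Wolfe's method. Bounds valid for *every* pivot rule were obtained by Disser and Mosis [6] and Bach et al. [1], but for nonconvex problems. Whether a polynomial pivot rule exists for strictly convex quadratic minimization is posed as an open problem in [6].

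Our main result, Theorem 7, answers the corresponding question for block rules in the negative. It concerns methods that solve subproblems exactly, release constraints only at feasible face minimizers, and stay in the initial level set. On one family of instances, none of them is polynomial if the size of the released block grows with the number of negative multipliers. The blocks and step lengths may even be chosen with knowledge of the optimal solution. We are not aware of an earlier superpolynomial bound for (1) that leaves both choices free.

The construction starts from the Klee–Minty cube and the familiar description of its pivots as bit flips, see Gärtner et al. [9]. The new ingredient is a quadratic term that makes the Newton direction point out of the feasible set in all released variables but one. Every block step then collapses to a single simplex pivot, and the block selects the worst pivot it contains.

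Section 2 defines the class of methods and Section 3 the instances. Section 4 proves the main theorem. Section 5 treats methods that may release constraints earlier. It answers both questions from [12] and gives a lower bound for the projected Newton method.

**Notation:** For $\mathcal A\subseteq\{1,\dots,n\}$, the minimizer of $J$ subject to $x_{\mathcal A}=0$ is denoted by $y=KKT(\mathcal A)$. We write $[y,\alpha]=KKT(\mathcal A)$ if we also need the multipliers $\alpha=Qy+q$, which vanish outside $\mathcal A$. The vector of all ones is $e$, maxima of vectors are taken componentwise, and additive constants in $J$ are allowed.

## 2 Block active set methods with projected search

The point $y$ with $[y,\alpha]=KKT(\mathcal A)$ solves (1) if $y\ge0$ and $\alpha\ge0$. Table 1 describes a general scheme for finding such a set $\mathcal A$. We call it BAS.

> **Block active set scheme (BAS)**
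>
> **Start:** a set $\mathcal A$ with $u=KKT(\mathcal A)\ge0$. Put $\bar J=J(u)$.
>
> **Repeat:** compute $[y,\alpha]=KKT(\mathcal A)$.
>
> **Release Step, if $y\ge0$.** Let $\mathcal V=\{i\in\mathcal A:\alpha_i<0\}$ and stop if $\mathcal V=\emptyset$. Choose a nonempty $\mathcal R\subseteq\mathcal V$ and remove it from $\mathcal A$. Set $u\leftarrow y+w$, where $w\ge0$ is any vector supported on $\mathcal R$ with $J(y+w)\le\bar J$.
>
> **Search Step, if $y\not\ge0$.** Set $u\leftarrow\max(u+t(y-u),0)$ for any $t\in[0,1]$ that gives $J(u)\le\bar J$. Then add to $\mathcal A$ any subset of the blocked indices $\{i\notin\mathcal A:u_i=0,\ y_i\le0\}$.

Table 1: Block active set scheme with projected search.

Throughout a run we have $u\ge0$, $u_{\mathcal A}=0$ and $J(y)\le J(u)\le\bar J$.

The classical method takes $|\mathcal R|=1$, $w=0$ and the ratio test. The scheme also allows any number of deletions, and it allows Armijo, exact, combinatorial and nonmonotone searches.

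A projected gradient step from a feasible face minimizer raises exactly the variables in $\mathcal V$, so it is a Release Step with $\mathcal R=\mathcal V$. Hence BAS contains the gradient projection method in which each Cauchy step is followed by exact Newton steps with projected searches until a face minimizer is reached. It does not contain variants with truncated conjugate gradients or with several consecutive gradient steps.

## 3 Some basic properties of the instances

### 3.1 Definition of the instances

Let $n=2m$ and $x=(p,s)\in\mathbb R^m\times\mathbb R^m$. The variables $p_l$ and $s_l$ form **level** $l$ and are called **partners**. Put $\xi_0=0$ and

$$\xi_l=p_1+\dots+p_l,\qquad \rho_l=2(p_1+\dots+p_{l-1})+p_l+s_l-3^l\qquad(l=1,\dots,m). \tag{2}$$

The pair $(\xi,\rho)$ is an affine coordinate system, since

$$p_l=\xi_l-\xi_{l-1},\qquad s_l=3^l+\rho_l-\xi_l-\xi_{l-1}. \tag{3}$$

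The set $\{x\ge0:\rho=0\}$ is a Klee–Minty cube. The coefficients of $p$ in $\rho$ form the triangular matrix of Murty [18] that also appears in [12, Example 15]. We define

$$J(x)=-\xi_m+\frac\varepsilon2H(\xi)+\frac1{2\varepsilon^2}\|\rho\|^2,\qquad H(\xi)=\xi_m^2+\sum_{l<m}16^l\big(\xi_l-2^{m-l}\xi_m\big)^2. \tag{4}$$

The form $H$ is positive definite, with eigenvalues between $2^{-O(m)}$ and $2^{O(m)}$. In particular $J$ is strictly convex. The starting set $\mathcal A_0$ consists of all variables $p_l$. At $KKT(\mathcal A_0)$ we have $\xi=\rho=0$, so $\bar J=0$.

We write $O^*(\varepsilon^k)$ for a quantity of norm at most $2^{Cm}\varepsilon^k$, where $C$ is an absolute constant. We take $\varepsilon=2^{-C_0m}$, with an integer constant $C_0$ large enough for the finitely many estimates below. Each entry of $Q$ and $q$ then has $O(m)$ bits.

Finally, the **instance** $P_m$ is (4) expressed in the scaled variables $2^lp_l$ and $2^ls_l$. This scaling does not affect the possible runs of BAS. It multiplies the multipliers on level $l$ by $2^{-l}$. We work in the unscaled variables, and recall the scaling only when we compare the sizes of multipliers.

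### 3.2 The KKT points

A set $\mathcal A$ is **regular** if it contains at most one variable of each level. A level is **closed** if one of its variables is in $\mathcal A$, and **open** otherwise. For a closed level we put $\sigma_l=1$ if $p_l\in\mathcal A$ and $\sigma_l=-1$ if $s_l\in\mathcal A$. A regular set without open levels is a **vertex set**. For a vertex set we put $\pi_l=\sigma_l\cdots\sigma_m$ and $\pi_{m+1}=1$.

**Lemma 1.** *Let $\mathcal A$ be regular and $[y,\alpha]=KKT(\mathcal A)$. Let $d$ minimize $-d_m+\frac12H(d)$ over the subspace*

$$S=\{d\in\mathbb R^m: d_l=\sigma_ld_{l-1}\text{ for all closed }l\},\qquad d_0:=0.$$

*Then $\xi(y)=d/\varepsilon+O^*(1)$, $\rho(y)=O^*(\varepsilon^2)$ and $\alpha=O^*(1)$. If $\mathcal A$ is a vertex set, then $y_i>0$ for all $i\notin\mathcal A$, and the multiplier of the active variable on level $l$ is $-\pi_l+O^*(\varepsilon)$.*

*Proof.* Let $c=(3^l)_l$. By (3), the points with $x_{\mathcal A}=0$ are given by

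$$\xi=T(c+\rho)+\zeta,\qquad \rho\in\mathbb R^m,\ \zeta\in S.$$

Here the matrix $T$ has entries $0,\pm1$. It is obtained by solving $x_{\mathcal A}=0$ recursively with $\xi_l=\xi_{l-1}$ on the open levels.

At $\rho=\zeta=0$ we have $J=O^*(1)$. Hence $J(y)\le O^*(1)$, which forces $\xi(y)=O^*(1/\varepsilon)$. Stationarity with respect to $\rho$ reads

$$\rho=\varepsilon^2\,T^\top\nabla_\xi\big(\xi_m-\tfrac\varepsilon2H(\xi)\big)=O^*(\varepsilon^2).$$

These two bounds give $\alpha=\nabla J(y)=O^*(1)$. Stationarity with respect to $\zeta$ shows that $\zeta$ equals $d/\varepsilon$ minus the $H$-orthogonal projection of $T(c+\rho)$ onto $S$. This proves the formula for $\xi(y)$.

For a vertex set we have $S=\{0\}$, so $y$ is within $O^*(\varepsilon^2)$ of the point with $x_{\mathcal A}=0$ and $\rho=0$. At that point $0\le\xi_l\le3^l$ by induction, and the free variable on level $l$ equals $3^l-2\xi_{l-1}\ge3$.

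Now increase the active variable on level $l$ at unit rate, keeping $\rho$ and the other active variables fixed. The derivative of $J$ at $y$ in this direction is the multiplier in question. The coordinate $\xi_i$ changes at rate $0$ for $i<l$ and at rate $\sigma_l\cdots\sigma_i$ for $i\ge l$. Since $\xi(y)=O^*(1)$, the derivative is $-\pi_l+O^*(\varepsilon)$. □

We call level $l$ of a vertex set **wrong** if $\pi_l=1$. Thus $\mathcal V$ consists of the active variables on the wrong levels. In $P_m$, the most negative multiplier belongs to the lowest wrong level.

The next lemma explains the choice of $H$.

**Lemma 2.** *Let $\mathcal B$ be regular with lowest open level $j$, and let $y=KKT(\mathcal B)$. There is a number $Y\ge1$ with $1/Y=O^*(\varepsilon)$ and $\|y\|_\infty\le2^{m+1}Y$ such that the following holds.*

*(i) On every open level other than $j$, both components of $y$ are at most $-Y/5$.*

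*(ii) Suppose that $\mathcal B\subset\mathcal A$ for a vertex set $\mathcal A$ in which all open levels of $\mathcal B$ are wrong. Then the variable of $\mathcal A$ on level $j$ has a component of at least $Y/5$, and its partner has a component of at most $-Y/5$.*

*Proof.* Let $X$ minimize $H$ over $S$ subject to $X_m=1$. Then $d=X/H(X)$, and $X_l=0$ for $l<j$.

Split the levels $j,\dots,m$ into intervals, each starting at an open level and ending just before the next open level, or at $m$. On an interval with last level $h$ we have $X_l=\omega_lX_h$, with signs $\omega_l$ and $\omega_h=1$. The minimization separates over the intervals. For $h<m$ it gives

$$X_h=\frac{\sum_l16^l\,\omega_l\,2^{m-l}}{\sum_l16^l},$$

where both sums run over the interval. Therefore

$$|X_h-2^{m-h}|\le2^{m-h}\sum_{i\ge1}\frac{2^i+1}{16^i}<\frac14\,2^{m-h}. \tag{5}$$

The bound also holds for $h=m$. In particular $|X_l|\le\frac542^{m-l}$ for all $l$, and $H(X)=O^*(1)$.

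Put $Y=1/(\varepsilon H(X))$. By Lemma 1 and (3), the components of $y$ on level $l$ are

$$p_l=Y(X_l-X_{l-1})+O^*(1),\qquad s_l=Y(-X_l-X_{l-1})+O^*(1). \tag{6}$$

This gives the bound on $\|y\|_\infty$.

If $l>j$ is open, then $l-1$ ends an interval, and (5) yields

$$|X_l|-X_{l-1}\le\tfrac54\,2^{m-l}-\tfrac34\,2^{m-l+1}\le-\tfrac14 .$$

Together with (6) this proves (i).

For (ii), take $\sigma$ and $\pi$ from $\mathcal A$, and let $h$ end the interval that starts at $j$. By (6), the two components in question are $\pm Y\sigma_jX_j+O^*(1)$, with the plus sign for the variable of $\mathcal A$. Either level $h+1$ is wrong or $h=m$. Hence

$$\sigma_jX_j=\sigma_j\cdots\sigma_hX_h=\pi_j\pi_{h+1}X_h=X_h\ge\tfrac34 .\qquad\square$$

Our last lemma limits what any line search can do.

**Lemma 3.** *There is $\delta=O^*(\varepsilon)$ such that $\|\rho\|_\infty\le\delta$ at the KKT point of every regular set, and at every $u\ge0$ with $J(u)\le0$. For such $u$, all entries are at most $3^m+\delta$, and the two entries on each level sum to at least $2$.*

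*Proof.* KKT points are covered by Lemma 1. For $u\ge0$, (2) gives $\xi_l\le3^l+\rho_l$. So $J(u)\le0$ implies $\|\rho\|^2\le2\varepsilon^2(3^m+\|\rho\|)$, and thus $\rho=O^*(\varepsilon)$. The upper bound on the entries follows from (2). Finally, $p_l+s_l=3^l+\rho_l-2\xi_{l-1}\ge3-3\delta\ge2$. □

## 4 Lower bounds for block active set methods

### 4.1 Every block step is a single pivot

The **pivot at level $j$** of a vertex set exchanges its variable on level $j$ with the partner of that variable.

**Lemma 4.** *Suppose that BAS, started on $P_m$ from $\mathcal A_0$, releases $\mathcal R$ at a vertex set $\mathcal A$. Let $j$ be the lowest level that meets $\mathcal R$. Then the next active set with a feasible KKT point, if there is one, results from $\mathcal A$ by the pivot at level $j$.*

*Proof.* Let $k\in\mathcal R$ be the variable on level $j$, and let $k'$ be its partner. All coefficients of the variables in (2) are nonnegative. Adding $w$ in the Release Step therefore raises $\rho_l$ by at least $w_i$ for each $i$ on level $l$. By Lemma 3, after this step we have $u_i\le2\delta$ for $i\in\mathcal A$, and $u_{k'}\ge2$.

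Consider the subsequent iterations for as long as the active set $\mathcal B$ satisfies

$$\mathcal A\setminus\mathcal R\subseteq\mathcal B\subseteq\mathcal A\setminus\{k\}. \tag{7}$$

By Lemma 2(ii), $y=KKT(\mathcal B)$ has $y_{k'}<0<y_k$. So each of these iterations is a Search Step, and none of them adds $k$. By Lemma 2(i), the entries $u_i$ with $i\in\mathcal A\setminus\{k\}$ never increase. Their partners stay at least $2-2\delta$ by Lemma 3, and are not added either. Hence (7) can only end through the addition of $k'$.

We claim that $k'$ cannot be added in a step with $\mathcal B\ne\mathcal A\setminus\{k\}$. Given such a step, choose $i\in\mathcal R\setminus\{k\}$ with $i\notin\mathcal B$, and let $l$ be its level. The index $i$ has been outside the active set in every step since the release. Consider the affine function

$$\varphi(x)=\rho_l(x)-x_i .$$

Its coefficients are nonnegative, so projection onto $x\ge0$ cannot decrease it. In all steps up to and including the given one, the iterates satisfy $-3\delta\le\varphi\le\delta$. On the other hand, $\varphi(y)\ge Y/5-\delta$ by Lemma 2(i). A step of length $t$ therefore increases $\varphi$ by at least $t(Y/5-2\delta)\ge tY/10$. Summing over these steps, each with its own $t$ and $Y$, gives

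$$\sum tY\le40\delta .$$

One step decreases $u_{k'}$ by at most $t(3^m+\delta+2^{m+1}Y)=tY\cdot O^*(1)$. The total decrease is thus $O^*(\varepsilon)<1$. So $u_{k'}$ is still positive after the given step, which proves the claim.

Consequently, when (7) ends, the active set is $(\mathcal A\setminus\{k\})\cup\{k'\}$. Its KKT point is feasible by Lemma 1. □

### 4.2 Counting the pivots

Represent a vertex set by the bit string $\beta_m\cdots\beta_1$, where $\beta_l=1$ means that level $l$ is wrong. The pivot at level $j$ changes the sign of $\sigma_j$, and so it complements $\beta_j,\dots,\beta_1$. Pivots occur only at ones. A terminating run leads from $1\cdots1$ to $0\cdots0$.

We read strings from the left and call $m+1-l$ the **depth** of level $l$. A pivot has **rank** $k$ if it occurs at the $k$-th one. Lemma 4 shows that

$$\text{releasing }\mathcal R\text{ causes a pivot of rank at least }|\mathcal R|. \tag{8}$$

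**Example 5.** Let $m=3$. Releasing only level 3 leads from $111$ directly to $000$. Releasing levels 3 and 2 together leads to $100$. Releasing all three levels leads to $110$.

**Lemma 6.** *Let $g$ be nondecreasing and integer valued, with $g(k)\ge k$. Consider a terminating run in which a pivot of rank $k$ only occurs in strings with at most $g(k)$ ones. Put $k_0=1$ and $k_{i+1}=g(k_i)+1$. If positive integers $N$ and $h$ satisfy*

$$1+(N+1)\sum_{i=1}^hg(k_i)\le m,$$

*then the run has at least $N^h$ pivots.*

*Proof.* Append infinitely many virtual ones to the right of the string. These are never changed. Let $d_k$ be the depth of the $k$-th one, so that the actual string has at least $k$ ones if and only if $d_k\le m$.

Consider a pivot of rank $r$ at depth $d$. It leaves $d_k$ unchanged for $k<r$. Afterwards, the zeros at depths $\ge d$ are exactly the former actual ones at these depths, and there are at most $g(r)$ of them. For $k\ge r$ the new depth $d_k^+$ therefore satisfies

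$$d_k^+\le d+(k-r)+g(r)\le d_k+g(k). \tag{9}$$

Put $D_0=1$ and $D_{i+1}=D_i+(N+1)g(k_{i+1})$, so that $D_h\le m$. Say that a pivot has *type $i$* if its rank is at most $k_i$ and its depth is at most $D_i$. The leftmost bit can only be cleared by a pivot of rank 1 at depth 1, so there is a pivot of type $0$.

Let $i<h$ and $k=k_{i+1}$. After a pivot of type $i$, the first inequality in (9) gives $d_k\le D_i+2g(k)$. Until $N$ further pivots of rank at most $k$ have been made, (9) keeps $d_k\le D_{i+1}\le m$. During this time the string has at least $k>g(k_i)$ ones. So the run can neither stop nor make a pivot of type $i$.

Hence these $N$ pivots do occur, they have type $i+1$, and they precede the next pivot of type $i$. By induction there are at least $N^h$ pivots of type $h$. □

We can now state the main theorem.

**Theorem 7.** *The instance $P_m$ of (1) has $n=2m$ variables, a positive definite Hessian, and data with $O(m)$ bits per entry. Consider any terminating run of BAS on $P_m$ from $\mathcal A_0$, with arbitrary choices in all steps. Let $\tau$ be the number of times that a block is released.*

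*(a) If $\mathcal R$ always contains the index of the most negative multiplier, in particular if always $\mathcal R=\mathcal V$, then $\tau=2^m-1$.*

*(b) If always $|\mathcal R|\ge\min(K,|\mathcal V|)$ for an integer $K$, then $\tau\ge\sum_{i=1}^{K-1}\binom mi$.*

*(c) Let $f$ be a fixed function with $1\le f(v)\le v$ and $f(v)\to\infty$. If always $|\mathcal R|\ge f(|\mathcal V|)$, then $\tau=\Omega(m^h)$ for every fixed $h$.*

*(d) If always $|\mathcal R|\ge|\mathcal V|/r$ for a fixed integer $r\ge2$, then $\tau\ge m^{(1/4-o(1))\log_rm}$.*

*Proof.* By Lemma 4, $\tau$ is the number of pivots. Read the strings as binary numbers. Every pivot decreases this number, and the pivot at the lowest wrong level decreases it by exactly one. This proves (a).

In (b), a pivot at level $j$ can skip a number only if $\mathcal R\ne\mathcal V$. In that case $|\mathcal R|\ge K$, so by (8) there are at least $K-1$ ones to the left of level $j$. Every skipped number has the same bits to the left of level $j$. It also has a further one, because it exceeds the number reached by the pivot. Hence no number with fewer than $K$ ones is skipped, and (b) follows.

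In (c), Lemma 6 applies with $g(k)=\max\{v:f(v)\le k\}$, because of (8). For fixed $h$ we can take $N=\Omega(m)$.

In (d) we have $g(k)=rk$, so $k_i\le2r^i$ and $\sum_{i=1}^hg(k_i)\le4r^{h+1}$. For large $m$, Lemma 6 applies with $h=\lfloor\frac12\log_rm\rfloor-1$ and $N=\lfloor\sqrt m/5\rfloor-1$. □

**Remark 1.** Some condition on $\mathcal R$ is necessary, since releasing $p_m$ alone solves $P_m$ with one pivot. In particular, Theorem 7 does not decide whether there is a polynomial rule that releases single constraints.

**Remark 2.** Part (a) also covers the scale-invariant rule that releases the index $i\in\mathcal V$ with the smallest value $J(KKT(\mathcal A\setminus\{i\}))$. Indeed, let $k\in\mathcal V$ lie on the lowest wrong level and let $i\in\mathcal V\setminus\{k\}$. By Lemma 2(i), the minimum of $J$ over $\{x:x_{\mathcal A\setminus\{k,i\}}=0,\ x_i\ge0\}$ is attained only at $KKT(\mathcal A\setminus\{k\})$. By Lemma 2(ii), $KKT(\mathcal A\setminus\{i\})$ is a different point of this set. So the rule selects $k$.

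## 5 Methods that release constraints early

### 5.1 The safeguarded SN-methods

We recall the methods of [12, Tables 2–4] in our sign convention. They maintain a pair $(\mathcal A,x)$, initially with $x=KKT(\mathcal A)$, and put $\alpha=Qx+q$ and $u=\max(x,0)$.

For a target $y$ let $z(t)=u+t(y-u)$. The **breakpoints** are the numbers $u_i/(u_i-y_i)$ with $y_i<0$. Step lengths are compared by the value $J(\max(z(t),0))$. An iteration has two parts.

1. **SN trial.** Put
$$\mathcal B=\{i\notin\mathcal A:x_i\le0\}\cup\{i\in\mathcal A:\alpha_i\ge0\} \tag{10}$$
and $y=KKT(\mathcal B)$. MSN tries $t=1$. MSNa next tries the best breakpoint. MSNb finally tries the best point of the grid $\{0,\frac1{100},\dots,1\}$, which is how [12] implements its continuous search. The first trial with a value below $J(u)$ is accepted, and the iteration ends with $(\mathcal B,z(t))$. A counter limits the number of consecutive line search steps.

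2. **Safeguard, if no trial is accepted.** If $x_i>0$ for all $i\notin\mathcal A$, the index of the most negative multiplier leaves $\mathcal A$. Otherwise all $i\notin\mathcal A$ with $x_i\le0$ enter. Then $y=KKT(\mathcal A)$ is computed. The new $x$ is $y$ if $y\ge0$, and otherwise $z(t)$ at the best breakpoint.

These methods are not instances of BAS, because (10) may release constraints away from face minimizers. On $P_m$, however, the trials fail.

**Lemma 8.** *Let $\mathcal A$ be a vertex set, and let $u\ge0$ satisfy $u_{\mathcal A}=0$ and $J(u)\le0$. If $\mathcal B\subset\mathcal A$ has at least two open levels, then every trial from $u$ towards $y=KKT(\mathcal B)$ is rejected.*

*Proof.* By Lemma 2(i) there is an index $i$, on some level $l$, with $u_i=0$ and $y_i\le-Y/5$. Suppose that $t$ is accepted, so that $t>0$. By Lemma 3, $|\rho_l|\le\delta$ both at $z(t)$ and at its projection. The projection raises $\rho_l$ by at least $tY/5$. Hence $t\le10\delta/Y$.

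This excludes $t=1$ and the grid points. The positive entries of $u$ are at least 2, so every positive breakpoint is at least $2/(2+2^{m+1}Y)>10\delta/Y$. □

**Theorem 9.** *For $m\ge3$, each of MSN, MSNa and MSNb (with its grid search) needs at least $2^{m-1}-2$ iterations on $P_m$ when started from $\mathcal A_0$.*

*Proof.* Suppose that $x=KKT(\mathcal A)$ for a vertex set $\mathcal A$ in which levels $m$ and $m-1$ are wrong and the lowest wrong level is $j\le m-2$. We show that the next two iterations perform the pivot at level $j$. All three methods are monotone, so $J(u)\le0$ throughout.

In the first iteration the trials fail by Lemma 8. The safeguard releases the variable $k$ on level $j$, and its target satisfies $y_{k'}<0<y_k$ for the partner $k'$. The smallest breakpoint has value at most $J(u)$ by convexity, and hence so does the best one. By Lemma 3, the free variables on the other levels are at least 2 there. So the best breakpoint is that of $k'$.

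The new $x$ is therefore feasible and vanishes exactly on $\mathcal A'=(\mathcal A\setminus\{k\})\cup\{k'\}$. The step length is at most $5(3^m+\delta)/Y=O^*(\varepsilon)$. The gradient is affine along the segment, so by Lemma 1 the multipliers change by $O^*(\varepsilon)$. Those on levels $m$ and $m-1$ remain negative.

In the second iteration, (10) thus gives a set $\mathcal B\subset\mathcal A'$ with at least two open levels, and the trials fail again. The safeguard adds $k'$ and moves to the feasible point $KKT(\mathcal A')$.

This argument applies to each of the $2^{m-2}-1$ pivots from $11\,1\cdots1$ to $11\,0\cdots0$. □

### 5.2 The counter cannot be removed

We now construct an instance with nine variables. Six of them form three blocks $x^1,x^2,x^3\in\mathbb R^2$, with block indices taken modulo 3. Define coordinates $a,b\in\mathbb R^3$ by $x^k=a_k(4,5)+b_k(1,1)$, and let

$$J_0=\tfrac14\big(\|a\|^2+(e^\top a)^2+\|b\|^2+(e^\top b)^2\big)-\sum_k a_k\big(\tfrac12b_k+\tfrac14b_{k-1}\big)+e^\top a-e^\top b .$$

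The Hessian in $(a,b)$ has circulant blocks. Its eigenvalues are $2\pm\frac34$ and $\frac12\pm\frac{\sqrt3}4$, so it is positive definite. Differentiation shows that the minimizer of $J_0$ subject to $x^k=0$ is

$$x^k=0,\qquad x^{k+1}=-(4,5),\qquad x^{k-1}=(1,1), \tag{11}$$

and that the gradient with respect to $x^k$ equals $(-\frac32,\frac54)$ there. With three more variables we put

$$J=J_0+\tfrac12(x_7+12)^2+\tfrac12(x_9+e^\top x^1-3)^2+\tfrac\mu2\,r(x)^2,$$

$$r(x)=x_7+x_8-8-e^\top(x^1+x^2+x^3).$$

This function is strictly convex for $\mu>0$.

**Theorem 10.** *Let $\mu$ be sufficiently large, and let the starting set consist of block 1 and index 9. Without the counter, MSNa and MSNb accept a breakpoint trial in every iteration, and their iterates converge to a non-optimal point.*

*Proof.* Let $\mathcal B_k$ consist of block $k$ and index 7. Then $KKT(\mathcal B_k)$ is given by (11) together with $x_7=0$, $x_8=1$ and $x_9\in\{1,3,12\}$. It has $r=0$, and its projection has $r=-9$.

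The starting point is given by (11) with $k=1$ and $(x_7,x_8,x_9)=(-12,13,0)$. Its multipliers are $(-\frac92,-\frac74)$ on block 1 and $-3$ at index 9. Hence the first trial set is $\mathcal B_2$, and $r(u)=3$.

We show by induction that iteration $\nu=0,1,\dots$ has a trial set $\mathcal B_k$, and that

- $u^k=u^{k-1}=0$ and $u^{k+1}=(h,h)$ with $0<h\le4^{-\nu}$,
- $u_7=0$, $1\le u_8\le13$ and $0\le u_9\le12$,
- $3-\sum_{i<\nu}4^{-i}\le r(u)\le3$.

All points involved lie in a bounded set that does not depend on $\mu$ or $\nu$. On this set, $J-\frac\mu2r^2$ and its gradient are bounded independently of $\mu$. For large $\mu$ the trial $t=1$ is therefore rejected, as it raises $r^2$ from at most 9 to 81.

The breakpoints are $h/(h+5)$ and $t^*=h/(h+4)\le4^{-\nu-1}$. Along the projected path on $[0,t^*]$, the function $r$ decreases at a rate of at least $r(u)$. Its final value is

$$(1-t^*)\,r(u)-t^*\ge r(u)-4^{-\nu}\ge\tfrac53 .$$

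For large $\mu$, the function $J$ thus decreases strictly on this part of the path. So $t^*$ is the best breakpoint, and it is accepted.

The new point $x=z(t^*)$ has $x^{k+1}=(0,-t^*)$, $x^{k-1}=(t^*,t^*)$, $x_8,x_9>0$ and $r(x)\ge\frac53$. Its multipliers are negative on block $k$ for large $\mu$, and positive at index 7. By (10) the next trial set is $\mathcal B_{k+1}$. This completes the induction, with $t^*$ as the new value of $h$.

The step lengths are summable, so the iterates converge. At the limit we have $x_8\ge1$ and $\partial J/\partial x_8=\mu r>0$, so the limit is not optimal. □

This is an instance of jamming, which Wolfe [20] exhibited for a gradient method with a non-quadratic objective.

### 5.3 The projected Newton method

The projected Newton method releases all constraints with a negative gradient component in every iteration. At a feasible $u$ it takes

$$\mathcal B=\{i:u_i=0,\ (Qu+q)_i>0\},\qquad y=KKT(\mathcal B),$$

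and moves to $\max(u+t(y-u),0)$. For this method, four variables are enough to defeat every line search. For $M\ge64$ let

$$J=\tfrac12(x_1+x_3+x_4-3)^2+\tfrac M2(x_2+x_3-x_4-1)^2+\tfrac12x_3^2+x_4^2+x_3+x_4 .$$

The condition number of $Q$ is $\Theta(M)$. The optimal value is $0$, attained at $(3,1,0,0)$. We start at $(1,1,0,0)$, where $J=2$.

**Proposition 11.** *On this instance, for any step lengths $t\ge0$ that keep $J\le2$, the projected Newton method needs at least $\sqrt M/56$ iterations to reach $J\le\frac12$.*

*Proof.* Suppose that $u_3=u_4=0$ and $J(u)\le2$. Then $u_1\ge1$ and $|u_2-1|\le2/\sqrt M\le\frac14$.

If $u_1<2$, then $J(u)>\frac12$, and the last two gradient components have the negative sum $2(u_1-2)$. So $\mathcal B$ is $\{4\}$, $\{3\}$ or $\emptyset$, with the respective targets

$$(4,2,-1,0),\qquad(\tfrac72,\tfrac12,0,-\tfrac12),\qquad(\tfrac92,\tfrac32,-1,-\tfrac12).$$

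In each case the new point again has $u_3=u_4=0$. It therefore obeys the bounds above, and the projection has not acted on its first two components. Since $|y_2-u_2|\ge\frac14$, we get $t\le16/\sqrt M$. Thus $u_1$ grows by at most $56/\sqrt M$ per iteration, and it has to grow from 1 to 2. □

The enlarged active set of Bertsekas [3] gives the same iterates for every tolerance below $\frac34$.

## 6 Conclusion

Within the scheme of Table 1, no selection rule and no line search gives a polynomial method if the released blocks grow with the number of negative multipliers. On the same instances the three methods of Hungerländer and Rendl are exponential, and without their counter MSNa and MSNb need not converge to the solution.

These are worst-case results, and the instances $P_m$ have exponentially large condition numbers. They do not conflict with the good performance reported in [12].

Two questions remain open. The first is whether a polynomial rule exists that releases single constraints. The second is whether Theorem 7 extends to methods that freely mix steps within a face with releases away from face minimizers.

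## References

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.

[2] M. Bergounioux, K. Ito, and K. Kunisch. Primal-dual strategy for constrained optimal control problems. *SIAM Journal on Control and Optimization*, 37:1176–1194, 1999.

[3] D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM Journal on Control and Optimization*, 20:221–246, 1982.

[4] F. E. Curtis, Z. Han, and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60:311–341, 2015.

[5] J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49:138–169, 2020.

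[6] Y. Disser and N. Mosis. An unconditional lower bound for the active-set method on the hypercube. arXiv:2502.18019, 2025.

[7] Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

[8] Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17:335–344, 1979.

[9] B. Gärtner, M. Henk, and G. M. Ziegler. Randomized simplex algorithms on Klee–Minty cubes. *Combinatorica*, 18:349–372, 1998.

[10] D. Goldfarb and W. Y. Sit. Worst case behavior of the steepest edge simplex method. *Discrete Applied Mathematics*, 1:277–285, 1979.

[11] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13:865–888, 2003.

[12] P. Hungerländer and F. Rendl. An infeasible active set method with combinatorial line search for convex quadratic problems with bound constraints. Preprint, March 2017.

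[13] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[14] C. L. Lawson and R. J. Hanson. *Solving Least Squares Problems*. Prentice-Hall, 1974.

[15] C.-J. Lin and J. J. Moré. Newton's method for large bound-constrained optimization problems. *SIAM Journal on Optimization*, 9:1100–1127, 1999.

[16] J. J. Moré and G. Toraldo. On the solution of large quadratic programming problems with bound constraints. *SIAM Journal on Optimization*, 1:93–113, 1991.

[17] T. L. Morin, N. Prabhu, and Z. Zhang. Complexity of the gravitational method for linear programming. *Journal of Optimization Theory and Applications*, 108:633–658, 2001.

[18] K. G. Murty. *Linear Complementarity, Linear and Nonlinear Programming*. Heldermann, 1988.

[19] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[20] P. Wolfe. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, 16:407–411, 1972.
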